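\documentclass[12pt]{article}
\usepackage{mathrsfs,amsmath,amssymb}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\CMR}{\mathscr{C}_{M,R}}

\begin{document}

\title{A short proof that Yang's class of open sets is compact under Hausdorff distance, and a counterexample in shape optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of Yang's theorem that the class $\CMR$ of open subsets of a bounded domain is compact under the Hausdorff distance between complements. Beyond elementary topology, it uses only the Arzel\`a--Ascoli theorem. We then show by an example, in every dimension $k\ge2$, that the associated elliptic shape optimization problem can fail to have a solution.
\end{abstract}

\parskip=3pt

\section{Introduction}

Existence proofs in shape optimization usually start from a compact class of open sets. Such classes can be obtained from uniform boundary regularity, from capacity conditions, or from bounds on a perimeter; see \cite{BB,DZ,HP}. Yang \cite{Y} introduced a class defined by a quantitative form of connectedness, and his main theorem says that it is compact. This paper gives a simpler proof of that theorem and examines its application.

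Let $B^*\subset\R^k$ be a bounded domain, let $A$ be a symmetric, uniformly elliptic matrix with entries in $C^1(\overline{B^*})$, and let $f\in H^{-1}(B^*)$, $g\in L^2(B^*)$. For an open set $\Omega\subset B^*$, let $u_\Omega\in H^1_0(\Omega)$ be the weak solution of $-\operatorname{div}(A\nabla u_\Omega)=f$ in $\Omega$, extended by zero. The problem considered in \cite{Y} is
\[
\inf_{\Omega\in\CMR}J(\Omega),\qquad J(\Omega)=\frac12\int_{B^*}|u_\Omega-g|^2. \tag{$P$}
\]

To define the class, fix $M>1$ and $R>0$, and write $B(z,r)$ for an open ball. An open set $\Omega$ has \emph{property $(C_M)$} if any two points $x,y\in\Omega$ lie in a connected compact set $K$ such that
\[
B(z,d^*/M)\subset\Omega\quad\text{for all }z\in K,\qquad
d^*=\min\{\dist(x,\partial\Omega),\dist(y,\partial\Omega)\}.
\]
The class $\CMR$ consists of the open subsets of $B^*$ that have property $(C_M)$ and contain a ball of radius $R$. The distance between open sets $\Omega_1,\Omega_2\subset B^*$ is
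\[
\rho(\Omega_1,\Omega_2)=\max\Big\{\sup_{z\in F_1}\dist(z,F_2),\ \sup_{z\in F_2}\dist(z,F_1)\Big\},
\qquad F_i=\overline{B^*}\setminus\Omega_i .
\]

{\bf Theorem 2.1} (Yang \cite{Y}).\quad {\it Every sequence in $\CMR$ has a subsequence that converges under $\rho$ to a member of $\CMR$. Thus $(\CMR,\rho)$ is compact.}

The proof in \cite{Y} rests on seven lemmas. It shows in turn that the limit contains a ball, that it is connected, that two of its points have a widest connecting tube, and that this tube is wide enough. For this it extracts Hausdorff limits of the open sets, of their inscribed balls, and of two sequences of connecting sets. Here the tube condition is written as one inequality for the distance function, and that inequality passes to a uniform limit with its constant unchanged. The connecting set for the limit is given by a formula. No selection theorem for sets, widest tube, approximation of radii, or separate proof that the limit domain is connected is needed.

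The tools are classical. Treating Hausdorff convergence through distance functions and the Arzel\`a--Ascoli theorem is standard \cite{DZ,HP}. The connectedness of an upper limit of connected sets with a common point in a compact space goes back to Zoretti (see \cite[Chapter I]{W}). We include both arguments in full. The idea of passing to a limit of connecting sets appears in the last step of Yang's proof, and for uniform domains in \cite[Lemma 3.2]{DLW}. Guo and Yang \cite{GY} continued the study of compact classes. We have not been able to consult their text, so our comparison and our counterexample concern \cite{Y} only.

It is also asserted in \cite[Theorem 3.1]{Y} that $(P)$ always has a solution. That assertion is false as stated.

{\bf Theorem 3.1.}\quad {\it For each $k\ge2$ there are a box $B^*\subset\R^k$ and Lipschitz functions $f,g$ such that, with $A=I$, problem $(P)$ has no solution for any $M>1$ and $0<R\le1/2$.}

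\section{Compactness of $\CMR$}

For an open set $\Omega\subset B^*$, put
\[
d_\Omega(z)=\dist(z,\R^k\setminus\Omega),\qquad z\in\R^k .
\]
This function is $1$-Lipschitz and is positive exactly on $\Omega$. We first express the definitions in terms of it.

{\bf Lemma 2.1.}\quad {\it Let $\Omega,\Omega_1,\Omega_2\subset B^*$ be open. Then $\rho(\Omega_1,\Omega_2)\le\|d_{\Omega_1}-d_{\Omega_2}\|_\infty$. Moreover, $\Omega\in\CMR$ if and only if $\max d_\Omega\ge R$ and any $x,y\in\Omega$ lie in a connected compact set $K$ with}
\begin{equation}\label{tube}
M\,d_\Omega(z)\ge\min\{d_\Omega(x),d_\Omega(y)\}\qquad\text{for all }z\in K.
\end{equation}

{\bf Proof.}\quad A point of $\R^k\setminus\Omega$ nearest to $z\in\Omega$ lies on $\partial\Omega\subset\overline{B^*}\setminus\Omega$. Hence $d_\Omega=\dist(\cdot,\partial\Omega)$ on $\Omega$, and $d_\Omega=\dist(\cdot,\overline{B^*}\setminus\Omega)$ on $\overline{B^*}$. Every distance in the definition of $\rho$ is therefore a value of $|d_{\Omega_1}-d_{\Omega_2}|$. The second assertion holds because, for $r>0$, the inclusion $B(z,r)\subset\Omega$ means $d_\Omega(z)\ge r$. \hfill$\Box$

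{\bf Theorem 2.1.}\quad {\it Every sequence $\{\Omega_n\}$ in $\CMR$ has a subsequence that converges under $\rho$ to some $\Omega\in\CMR$.}

{\bf Proof.}\quad The functions $d_n=d_{\Omega_n}$ are $1$-Lipschitz and vanish outside the bounded set $B^*$. By the Arzel\`a--Ascoli theorem we may assume that they converge uniformly to a $1$-Lipschitz function $d\ge0$. In particular,
\begin{equation}\label{lim}
d_{n_j}(z_j)\to d(z)\qquad\text{whenever } n_j\to\infty\text{ and }z_j\to z .
\end{equation}
Let $\Omega=\{d>0\}$, an open subset of $B^*$.

$1^\circ$.\quad {\it $\Omega_n$ converges to $\Omega$, and $\Omega$ contains a ball of radius $R$.}

Since $d$ is $1$-Lipschitz and vanishes outside $\Omega$, we have $d\le d_\Omega$. Conversely, given $z$, choose $p_n\notin\Omega_n$ with $|z-p_n|=d_n(z)$. A cluster point $p$ of this bounded sequence satisfies $|z-p|=d(z)$, and $d(p)=0$ by (\ref{lim}). So $d_\Omega(z)\le d(z)$. Thus $d=d_\Omega$, which gives $\rho(\Omega_n,\Omega)\to0$ and $\max d_\Omega=\lim\max d_n\ge R$.

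$2^\circ$.\quad {\it $\Omega$ has property $(C_M)$.}

Let $x,y\in\Omega$. After dropping finitely many terms, $x,y\in\Omega_n$ for all $n$. Choose connected compact sets $K_n\subset\Omega_n$ that contain $x,y$ and satisfy (\ref{tube}) for $\Omega_n$. Put
\[
K=\bigcap_{m}\ \overline{\bigcup_{n\ge m}K_n}.
\]
This is the set of all limits of sequences $z_j\in K_{n_j}$ with $n_j\to\infty$. It is compact and contains $x,y$, and by (\ref{lim}) it satisfies (\ref{tube}) for $\Omega$.

Suppose that $K$ is disconnected. Being compact, it is then covered by disjoint open sets $U,V\subset\R^k$ with $x\in U$ and $K\cap V\ne\emptyset$. Infinitely many $K_n$ meet $V$. Each of these is connected and contains $x\in U$, so it has a point outside $U\cup V$. These points cluster at a point of $K$ outside $U\cup V$, a contradiction. Hence $K$ is connected, and $\Omega\in\CMR$ by Lemma 2.1. \hfill$\Box$

\section{Nonexistence in shape optimization}

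This section is not used in the proof of Theorem 2.1. It exploits the familiar fact that sets of capacity zero affect Hausdorff limits but not Dirichlet problems. For this fact, and for nonexistence caused by fine perforations, see \cite{BB,HP}. Our task is to arrange such an example inside $\CMR$.

{\bf Theorem 3.1.}\quad {\it Let $k\ge2$, $M>1$, $0<R\le1/2$, $A=I$, and
\[
B^*=(0,3)\times(0,1)^{k-1},\qquad g(z)=\max\Big\{0,\prod_{i=1}^k\sin\pi z_i\Big\},\qquad f=k\pi^2g .
\]
Then the infimum in $(P)$ is $0$ and is not attained.}

{\bf Proof.}\quad Let $Q_i=(i-1,i)\times(0,1)^{k-1}$ for $i=1,2,3$. The function $g$ vanishes on $Q_2$. On each of $Q_1$ and $Q_3$ it is positive and solves $-\Delta g=f$ with zero boundary values.

For $n\ge2$ put $h=1/n$. Choose a finite set $F\subset(2,3)$ such that every point of $[1,3]$ is within $\frac h2\sqrt{M^2-1}$ of $E=[1,2]\cup F$, and set
\[
\Omega_n=B^*\setminus\big(E\times h\Z\times\R^{k-2}\big).
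\]
When $k=2$, this removes parallel slits from the middle square and continues them by rows of points through the last square.

$1^\circ$.\quad {\it $\Omega_n\in\CMR$.}

The set $\Omega_n$ contains $Q_1$, hence a ball of radius $R$. For $z\in B^*$, the number $d_n(z)=d_{\Omega_n}(z)$ is the least of
\begin{equation}\label{terms}
z_1,\quad 3-z_1,\quad z_i,\ 1-z_i\ \ (2\le i\le k),\quad
\sqrt{\dist(z_1,E)^2+\dist(z_2,h\Z)^2}.
\end{equation}
In particular $d_n\le1/2$. On the convex set $L=B^*\cap\{z_1=1/2\}$ the square root is at least $1/2$ and can be omitted, so $d_n$ is concave on $L$. It therefore suffices to join each $z\in\Omega_n$ to $L$ by a path on which $d_n\ge d_n(z)/M$. Indeed, the paths from $x$ and $y$, with the segment between their endpoints in $L$, then satisfy (\ref{tube}).

If $z_1\le1$, move $z_1$ to $1/2$. Each quantity in (\ref{terms}) either does not decrease or stays at least $1/2$. So $d_n\ge d_n(z)$ on this segment.

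If $z_1>1$, the choice of $F$ gives $d_n(z)\le Mh/2$. First move $z_2$ to a nearest point of $h(\Z+\frac12)$, and then move $z_1$ to $1/2$. On each of the two segments, each quantity in (\ref{terms}) either does not decrease or stays at least $h/2$. So $d_n\ge\min\{d_n(z),h/2\}\ge d_n(z)/M$ on this path.

$2^\circ$.\quad {\it The infimum is $0$.}

Write $u_n=u_{\Omega_n}$. We first check that $-\Delta u_n=f$ in $Q_1\cup Q_3$. Fix $n$, and let $r(z)$ be the distance from $(z_1,z_2)$ to $F\times h\Z$. For small $\epsilon>0$, let $\eta_\epsilon$ equal $0$ where $r\le\epsilon^2$, equal $1$ where $r\ge\epsilon$, and equal $\log(r/\epsilon^2)/|\log\epsilon|$ in between. As $\epsilon\to0$,
\[
\eta_\epsilon\to1\ \text{ a.e.},\qquad \int_{B^*}|\nabla\eta_\epsilon|^2=O(1/|\log\epsilon|).
\]
For $\phi\in C_0^\infty(Q_1\cup Q_3)$, the Lipschitz functions $\eta_\epsilon\phi$ have compact support in $\Omega_n$ and tend to $\phi$ in $H^1$. So $\phi\in H_0^1(\Omega_n)$ is an admissible test function, as required.

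Testing the equation with $u_n$ shows that $\{u_n\}$ is bounded in $H_0^1(B^*)$. A subsequence converges to some $u$, weakly in $H^1_0(B^*)$ and strongly in $L^2(B^*)$, and $-\Delta u=f$ in $Q_1\cup Q_3$. Functions in $C_0^\infty(\Omega_n)$ vanish on $\overline{Q_2}\cap\{z_2\in h\Z\}$. The one-dimensional Poincar\'e inequality and density therefore give
\[
\|u_n\|_{L^2(Q_2)}\le h\,\|\nabla u_n\|_{L^2(B^*)}\to0 .
\]
Thus $u=0$ on $Q_2$, and so $u$ has zero trace on $\partial Q_1$ and $\partial Q_3$. Uniqueness for the Dirichlet problem in these two cubes gives $u=g$. Hence $J(\Omega_n)\to0$ along the subsequence.

$3^\circ$.\quad {\it The infimum is not attained.}

Suppose that $\Omega\in\CMR$ and $u_\Omega=g$ a.e. Then $-\Delta g=f$ weakly in $\Omega$. Since $f$ is bounded and $g$ is continuous, interior regularity gives $g\in C^1(\Omega)$. But $g$ is not differentiable at any point of $B^*\cap\{z_1=1\}$, so $\Omega$ misses this set. By property $(C_M)$, $\Omega$ is connected, so it is disjoint from $Q_1$ or from $Q_3$. On that cube $u_\Omega=0<g$, a contradiction. \hfill$\Box$

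{\bf Remark 3.1.}\quad By (\ref{terms}), $\|d_n-d_{Q_1}\|_\infty\le Mh/2$. So $\Omega_n$ converges under $\rho$ to $Q_1$, while the limit $g$ of the solutions is positive on $Q_3$. The existence argument in \cite{Y} claims that the limit of the solutions vanishes outside the closure of the limit set, and the example shows that this step fails.

\end{document}
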